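# Accurate Gradients for Linear Predictors: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who trains a linear predictor asks for the gradient of the population risk at $T$ adaptively chosen points. How many examples does it take to answer every query within Euclidean error $\varepsilon$? Livni proved a lower bound of $\Omega(\sqrt T/\varepsilon^2)$ for a convex loss designed to encode arbitrary statistical queries. We ask what the cost is for the hinge loss, and determine it up to logarithmic factors. With $d$ features of logarithmic bit length, it is
$$\tilde\Theta\left(\frac{1+\min\{\sqrt T,\ \sqrt d,\ (\varepsilon^2dT)^{1/3}\}}{\varepsilon^2}\right).$$
The two upper bounds that involve $T$ hold for every convex Lipschitz generalized linear loss, at any precision. For $T=1/\varepsilon^2$ the cost is $\tilde\Theta(\min\{d^{1/3},1/\varepsilon\}/\varepsilon^2)$. We also show that $\tilde O(\varepsilon^{-8/3})$ examples suffice for $1/\varepsilon^2$ steps of gradient descent, in any dimension. Thus in linear prediction it is strictly cheaper to serve gradient descent than to serve a malicious analyst.

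## 1 Introduction

Adaptive data analysis [4] studies how a single sample can support a sequence of questions, each chosen after seeing the earlier answers. First-order optimization produces such a sequence, since each gradient estimate determines where the next one is requested. Livni [9] asked what it costs to keep all of these estimates accurate. For convex Lipschitz losses, he showed that an oracle that withstands every analyst needs $\Omega(\sqrt T/\varepsilon^2)$ examples. At the usual horizon $T=1/\varepsilon^2$ this is $\Omega(1/\varepsilon^3)$, although $O(1/\varepsilon^2)$ examples suffice to minimize the risk. The dimension-free upper bound he records is $\tilde O(1/\varepsilon^4)$, obtained by using a fresh batch for each query.

The loss in that lower bound has a separate coordinate for every statistical query the analyst might ask. Linear prediction, where the loss sees $w$ only through one inner product $\langle w,\phi(x)\rangle$, is far more rigid. Its loss values converge uniformly at a dimension-free rate, and so do its gradients if the loss is smooth. For nonsmooth losses such as the hinge, the gradients do not [6, 1], so false discoveries remain possible. This leads to a question that, as far as we know, has not been asked:

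> How many examples are needed to provide $T$ adaptively chosen, $\varepsilon$-accurate gradients of the hinge loss in dimension $d$?

Existing tools give several upper bounds. Sample splitting uses $\tilde O(T/\varepsilon^2)$ examples and VC theory uses $\tilde O(d/\varepsilon^2)$. The recent mechanisms of Gribelyuk et al. [7], combined with the reduction of Feldman, Guzmán and Vempala [5], use $\tilde O(\sqrt{dT}/\varepsilon+1/\varepsilon^2)$ examples, or $\tilde O(\sqrt d/\varepsilon^2)$ for features of logarithmic bit length. At $T=1/\varepsilon^2$, the best of these is $\tilde O(\min\{\sqrt d,1/\varepsilon^2\}/\varepsilon^2)$.

**Our contribution.** We answer the question for all $d$, $T$ and small $\varepsilon$, up to logarithmic factors. At $T=1/\varepsilon^2$ the answer is
$$\tilde\Theta\big(\min\{d^{1/3},1/\varepsilon\}/\varepsilon^2\big).$$
Both terms improve polynomially on the bounds above. In high dimension, Livni's rate $\sqrt T/\varepsilon^2$ turns out to be the correct one for linear prediction, and the hinge loss already attains it.

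The upper bound is short. The oracle splits each gradient along the principal components of the features. Few directions have large variance, and we protect them with the mechanism of [7]. The remaining directions have too little variance to be badly overfitted. Related decompositions have been used in private optimization [14, 15].

Most of the work is in the lower bound. We use interactive fingerprinting [8, 12], analyzed through a score function as in [3]. As in [2, 9], many attacks run in parallel. The obstacle is that such an attack must neutralize every individual it has traced, and a halfspace cannot address individuals one by one when they outnumber the dimensions. Our analyst instead neutralizes an individual by ignoring its data when *choosing* the halfspace. We also reuse each secret feature in many queries through a Hadamard transform. The closest precedent for this is the $\tilde\Omega(\sqrt{\log|\mathcal X|}/\varepsilon^2)$ bound of Lyu and Talwar [10], which concerns unrestricted queries on a finite domain $\mathcal X$.

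Finally, Livni suggested that the difficulty of adaptivity may lie in the data rather than in the analyst. For linear prediction we show that the analyst matters: gradient descent can be served with $\tilde O(T^{1/3}/\varepsilon^2)$ examples. We do not prove a matching lower bound for gradient descent itself.

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c$ are positive absolute constants that may change between occurrences.

### 2.1 Adaptive data analysis

A statistical query is a function $q:\mathcal X\to[-1,1]$. An answer is $\alpha$-accurate if it is within $\alpha$ of $\mathbb E_{x\sim D}\,q(x)$.

**Theorem 2.1** ([7, Theorems 1.2 and 1.5]). *Let $\mathcal X$ be a known finite set. There is a mechanism that, for every distribution $D$ on $\mathcal X$, answers $Q$ adaptively chosen statistical queries so that all answers are $\alpha$-accurate with probability $1-\delta$. The number of i.i.d. examples it uses is*
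$$\left(\frac1{\alpha^2}+\min\left\{\frac{\sqrt Q}{\alpha},\frac{\sqrt{\log|\mathcal X|}}{\alpha^2}\right\}\right)\operatorname{polylog}\frac{2Q}{\alpha\delta}.$$

Vector means reduce to statistical queries with only a constant loss in accuracy.

**Lemma 2.2** ([5]). *The mean of a function $q$ from $\mathcal X$ to the unit ball of $\mathbb R^p$ can be recovered within $\varepsilon$ from $c\varepsilon$-accurate answers to $2p$ statistical queries.*

*Proof.* By Kashin's representation [11], there is a $p\times2p$ matrix $U$ with $\|U\|\le1$ such that every $v$ in the unit ball equals $Ua(v)$ for some $a(v)$ with $\|a(v)\|_\infty\le C/\sqrt p$. Query the coordinates of $\sqrt p\,a(q(x))/C$, undo the scaling, and apply $U$. ∎

### 2.2 Estimating second moments

**Lemma 2.3.** *Let $\phi$ be a random vector with $\|\phi\|\le1$. Let $\Sigma=\mathbb E\phi\phi^\top$, and let $\hat\Sigma$ be its empirical version on $n$ examples. If $\lambda,\delta\in(0,1]$ and $n\ge C\lambda^{-1}\log(2/(\lambda\delta))$, then with probability $1-\delta$,*
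$$-\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma-\Sigma\preceq\tfrac12(\Sigma+\lambda I).$$

*Proof.* This is a standard consequence of the intrinsic-dimension Bernstein inequality [13, Theorem 7.7.1]. That inequality applies to independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$, it gives
$$\Pr\Big[\Big\|\sum_i X_i\Big\|\ge t\Big]\le\frac{8\operatorname{tr}V}{\|V\|}\exp\left(-\frac{t^2/2}{\|V\|+Lt/3}\right).$$
Put $\psi=(\Sigma+\lambda I)^{-1/2}\phi$ and $M=\mathbb E\psi\psi^\top$. Then $\|\psi\|^2\le1/\lambda$ and $M\preceq I$. Apply the inequality with $X_i=(\psi_i\psi_i^\top-M)/n$, $L=1/(n\lambda)$, $V=(M+e_1e_1^\top)/(n\lambda)$ and $t=1/2$. ∎

## 3 Problem setup

The example space $\mathcal X$ is finite, but may be arbitrarily large. A *generalized linear loss* has the form
$$f(w,x)=\ell_x(\langle w,\phi(x)\rangle),$$
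where $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|\le1$, and each $\ell_x:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz. We fix a selection $\ell_x'$ of subgradients. It is necessarily nondecreasing, with values in $[-1,1]$. The population gradient is
$$\nabla F(w)=\mathbb E_{x\sim D}\big[\ell_x'(\langle w,\phi(x)\rangle)\,\phi(x)\big].$$

The interaction is that of [9]. An oracle $\mathcal O$ knows $f$ and receives $m$ i.i.d. examples from $D$. At each step $t\le T$, an analyst submits a point $w_t$ in the unit ball and receives a vector $\mathcal O(w_t)$. The analyst may be randomized and may know $D$. Neither party is computationally restricted.

**Definition 3.1.** The oracle is *$(\varepsilon,\delta)$-accurate* against a class of analysts if, for every $D$ and every analyst in the class, with probability at least $1-\delta$,
$$\|\mathcal O(w_t)-\nabla F(w_t)\|\le\varepsilon\quad\text{for all }t\le T.$$
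When no class is named, we mean all analysts.

Our lower bound concerns the *hinge loss* $f(w,x)=\max\{0,\langle w,x\rangle\}$, with the label absorbed into $x$. Its examples lie in
$$\mathcal X_{d,b}=\{x\in2^{-b}\mathbb Z^d:\|x\|\le1\}.$$
Adding a margin of at most $1/4$ to the loss does not affect the lower bound, because one extra feature, equal to $1/2$ on every example, lets the analyst cancel it.

The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2T/(\varepsilon\delta))$. They hide no dependence on $d$.

## 4 Main results

Our first result is an oracle for all generalized linear losses. It is constructed in Section 6.

**Theorem 4.1.** *For every generalized linear loss and all $\varepsilon,\delta\in(0,1)$, there is an oracle that is $(\varepsilon,\delta)$-accurate for $T$ queries and uses*
$$m=\tilde O\left(\frac{1+\min\{\sqrt T,\ \sqrt{\log|\mathcal X|},\ (\varepsilon^2dT)^{1/3}\}}{\varepsilon^2}\right)$$
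*examples.*

The next result, proved in Section 5, shows that none of the three terms can be improved. It assumes neither post-hoc generalization nor any restriction on how the oracle accesses the loss.

**Theorem 4.2.** *There are constants $\varepsilon_0,\delta_0>0$ such that the following holds for all $d,T\ge1$, $\varepsilon\le\varepsilon_0$ and integers $b\ge1+\log_2d$. Every oracle that is $(\varepsilon,\delta_0)$-accurate for $T$ queries to the hinge loss on $\mathcal X_{d,b}$ uses*
$$m=\Omega\left(\frac{1+\min\{\sqrt T,\ \sqrt d,\ (\varepsilon^2dT)^{1/3}\}}{\varepsilon^2\log^4(T/\varepsilon)}\right)$$
*examples.*

Since $\log|\mathcal X_{d,b}|=O(db)$, the two theorems match when $b=O(\log(dT/\varepsilon))$. The precision matters only when $\sqrt d$ is the smallest of the three terms. In particular, if $T\le\max\{d,1/\varepsilon^2\}$, they match however large $b$ is.

We call an analyst a *span analyst* if each $w_t$ lies in the linear span of the earlier answers. Projected gradient descent started at $0$ is a span analyst, with any learning rates and with or without momentum. The following is proved in Section 7.

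**Corollary 4.3.** *For every generalized linear loss, in any dimension, there is an oracle that is $(\varepsilon,\delta)$-accurate for $T$ queries against all span analysts and uses $\tilde O(T^{1/3}/\varepsilon^2)$ examples.*

At $T=1/\varepsilon^2$ and $d\ge\varepsilon^{-3}$, gradient descent therefore needs at most $\tilde O(\varepsilon^{-8/3})$ examples, while a general analyst needs $\tilde\Theta(\varepsilon^{-3})$.

Our attack also shows that evaluating linear classifiers is as hard as answering arbitrary statistical queries.

**Corollary 4.4.** *Let $D$ be an unknown distribution on $\{0,1\}^d$ and let $\varepsilon\le\varepsilon_0$. The number of examples needed to estimate $\Pr_D[\langle w_t,x\rangle>0]$ within $\varepsilon$ for $T$ adaptively chosen $w_t$, with failure probability $\delta_0$, is*
$$\tilde\Theta\big(1/\varepsilon^2+\min\{\sqrt T/\varepsilon,\ \sqrt d/\varepsilon^2\}\big).$$

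## 5 Lower bound against malicious analysts

We prove the following proposition, and choose its parameters in Section 5.4.

**Proposition 5.1.** *There are constants $c_0,\delta_0\in(0,1)$ with the following property. Let $G,s\ge1$ and $k\ge0$ be integers, and put $B=2^k$ and $N=GsB$. Suppose that $b\ge 1+\log_2 d$ and*
$$d\ge G+Gs+k+s^2,\qquad T\ge s^2B(k+2),\qquad(k+2)^2GB\,\varepsilon^2\le c_0.\tag{1}$$
*Then every $(\varepsilon,\delta_0)$-accurate oracle for the hinge loss on $\mathcal X_{d,b}$ uses $m=\Omega(N/\log(2N))$ examples. This holds even if accuracy is required only in the first $G$ coordinates of the gradient.*

### 5.1 Overview

The population has $N$ individuals, arranged in $G$ groups. Each group has $s$ cells of $B$ individuals. The features identify cells, so a halfspace can select any set of cells, though not any set of individuals.

The attack has $s^2$ epochs, and each epoch consumes one secret bit per individual. In each epoch the analyst draws $GB$ hidden angles. It then selects cells according to how their secret bits happen to fluctuate, in such a way that the true gradients correlate with the angles.

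The oracle can learn about the angles only through those of its examples that took part in the selection. Accurate answers therefore correlate with these examples, and the analyst records the correlation as a score. An individual whose score grows too large is *retired* and takes no part in later selections. Accuracy forces the sample to collect a total score of order $sN$, while each example is retired at a score of order $s$.

### 5.2 The construction

A *standard complex Gaussian* has independent $\mathcal N(0,1)$ real and imaginary parts. Let $H$ be the symmetric orthogonal matrix with entries
$$H_{yh}=(-1)^{\langle y,h\rangle}/\sqrt B,\qquad y,h\in\{0,1\}^k.$$

**The distribution.** An individual is a triple $j=(g,p,y)\in[G]\times[s]\times\{0,1\}^k$. Its group is $g$ and its cell is $(g,p)$. For every $j$ and every epoch $r\in[s^2]$, draw an independent standard complex Gaussian $\zeta_{j,r}$, and let $u_{j,r}=\mathbf 1\{\operatorname{Re}\zeta_{j,r}<0\}$. Define
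$$x_j=\big(\tfrac12e_g,\ \tfrac12e_{(g,p)},\ 2^{-b}y,\ 2^{-b}u_j\big)\in\mathbb R^G\times\mathbb R^{Gs}\times\mathbb R^k\times\mathbb R^{s^2},$$
padded with zeros. Then $x_j\in\mathcal X_{d,b}$. Let $D$ be uniform on these $N$ points. The analyst knows all of $\zeta$.

The oracle's sample is generated by $m$ uniform indices, independent of $\zeta$. Let $S$ be the set of these indices. The accuracy guarantee holds for each fixed $\zeta$, and hence also on average over $\zeta$.

Each individual has a score $Z_j$, initially $0$. It is *active* in an epoch if $Z_j\le4s$ when the epoch begins, and *retired* otherwise. We now describe epoch $r$, omitting $r$ from the notation.

**Selecting cells.** The analyst draws independent uniform angles $\theta_{g,h}\in[0,2\pi)$ and independent standard complex Gaussians $\omega_j$. It sets
$$\mu_j=\begin{cases}(\zeta_j+\omega_j)/\sqrt2&\text{if }j\text{ is active},\\ \omega_j&\text{if }j\text{ is retired},\end{cases}\qquad\quad\xi_j=\frac{\zeta_j-\omega_j}{\sqrt2}.$$
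Within each cell it computes
$$\hat\mu_{g,p,h}=\sum_yH_{yh}\,\mu_{g,p,y},\qquad A_{g,p,h}=e^{-\mathrm i\theta_{g,h}}\hat\mu_{g,p,h}.$$
Cell $(g,p)$ is *selected for $h$* if $\operatorname{Re}A_{g,p,h}>0$. Writing $\sigma_j=(-1)^{u_j}$, the analyst aims to have the oracle estimate
$$Y_{g,h}=\frac1s\sum_{p}\mathbf 1\{\operatorname{Re}A_{g,p,h}>0\}\sum_yH_{yh}\,\sigma_{g,p,y}.$$

**The queries.** Fix $h$, and put $n_j=\langle y,h\rangle+u_j\in\{0,\dots,k+1\}$. For each $z\in\{0,\dots,k+1\}$ there is a vector $w$ with
$$\langle w,x_j\rangle=\begin{cases}n_j-z+\frac12&\text{if the cell of }j\text{ is selected for }h,\\ n_j-k-2&\text{otherwise.}\end{cases}$$
It has weights $2^bh$ on the $y$ block, weight $2^b$ on the current secret bit, and weight $1-2z$ or $-2(k+2)$ on each cell coordinate. Its other weights are zero.

The analyst queries $w/\|w\|$. Over all $h$ and $z$, this makes $B(k+2)$ queries in the epoch, all determined by $A$. No example lies at the kink of the loss.

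Let $C_{g,h,z}$ count the individuals of group $g$ that lie in selected cells and have $n_j\ge z$. The $g$-th coordinate of the true gradient is $C_{g,h,z}/(2N)$. The identity $(-1)^n=1+2\sum_{z=1}^n(-1)^z$ gives
$$Y_{g,h}=\frac1{s\sqrt B}\Big(C_{g,h,0}+2\sum_{z=1}^{k+1}(-1)^zC_{g,h,z}\Big).$$
Let $\tilde Y_{g,h}$ be the same expression computed from the oracle's answers. If these answers are $\varepsilon$-accurate, then Cauchy–Schwarz and (1) give, for every $h$,
$$\frac1G\sum_g|\tilde Y_{g,h}-Y_{g,h}|\le\frac{(2k+3)\,2N\varepsilon}{s\sqrt{BG}}\le4\sqrt{c_0}.\tag{2}$$

**Updating the scores.** Let $\kappa$ be the absolute constant of Lemma 5.4 below, and let $a_{g,h}$ be $\kappa\tilde Y_{g,h}$ clipped to $[-1,1]$. Define
$$v_{g,p,y}=-\mathrm i\sum_hH_{yh}\,a_{g,h}\sin(\theta_{g,h})\,\hat\mu_{g,p,h},\qquad\Delta_j=\mathbf 1\{j\text{ active}\}\operatorname{Re}(\bar\xi_jv_j).$$
The analyst adds $\Delta_j$ to $Z_j$. In particular, a retired individual stays retired.

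Since $H$ is orthogonal and $|a_{g,h}|\le1$, we have $\|v\|^2\le\|\mu\|^2\le\sum_j(|\zeta_j|^2+|\omega_j|^2)$. Hence
$$\mathbb E\|v\|^2\le4N.\tag{3}$$

### 5.3 Analysis

The oracle sees all secret bits of its examples in advance, so the active set may be correlated with the current bits of sampled individuals. We handle this by conditioning on their data. For a given epoch, let $\mathcal F$ be the $\sigma$-field generated by:

- the sampled indices and the oracle's random coins;
- all $\zeta_{j,r}$ with $j\in S$, for every epoch $r$;
- all variables $\zeta,\omega,\theta$ of earlier epochs.

The active set is $\mathcal F$-measurable. The current $\theta$, $\omega$ and $(\zeta_j)_{j\notin S}$ are independent of $\mathcal F$. Given $\mathcal F$, every $a_{g,h}$ is a function of $A$.

The first lemma says that few individuals are retired by mistake.

**Lemma 5.2.** *The expected number of individuals outside $S$ that are ever retired is at most $N/4$.*

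*Proof.* Condition on $\mathcal F$, and let $j\notin S$ be active. Then $\mu_j$ and $\xi_j$ are independent standard complex Gaussians. Thus $\xi_j$ is independent of $(\mu,\theta)$, which determines $v$. It follows that $\Delta_j$ is distributed as $\mathcal N(0,|v_j|^2)$ given $(\mathcal F,\mu,\theta)$.

The scores outside $S$ are therefore martingales. By (3), their final values satisfy $\mathbb E\sum_{j\notin S}Z_j^2\le4Ns^2$. Each retired individual contributes more than $16s^2$ to this sum. ∎

Next, any correlation between the answers and the angles is charged to the sample.

**Lemma 5.3.** *In every epoch,*
$$\mathbb E\sum_{j\in S}\Delta_j=\sum_{g,h}\mathbb E[a_{g,h}\cos\theta_{g,h}].$$

*Proof.* Condition on $\mathcal F$, and let $S'$ be the active part of $S$. The coordinates of $\mu$ are independent of each other and of $\theta$. Those outside $S'$ are standard. For $j\in S'$, the density of $\mu_j$ is proportional to
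$$\exp\big(-|\mu_j-\zeta_j/\sqrt2|^2\big)\ \propto\ \exp\big(-\tfrac12|\mu_j|^2-\tfrac12|\sqrt2\zeta_j-\mu_j|^2\big).$$
For fixed $\theta$, the map from $A$ to $\mu$ is unitary:
$$\mu_{g,p,y}(A,\theta)=\sum_hH_{yh}\,e^{\mathrm i\theta_{g,h}}A_{g,p,h}.$$
Hence the joint density of $(A,\theta)$ is
$$P(A,\theta)\propto\exp\Big(-\tfrac12\|A\|^2-\tfrac12\sum_{j\in S'}|\sqrt2\zeta_j-\mu_j(A,\theta)|^2\Big).$$
For active $j$ we have $\sqrt2\zeta_j-\mu_j=\xi_j$. Therefore
$$\frac{\partial\log P}{\partial\theta_{g,h}}=\sum_{p,y:\,(g,p,y)\in S'}\operatorname{Re}\big(\bar\xi_{g,p,y}\,\mathrm iH_{yh}\,\hat\mu_{g,p,h}\big).$$
Since $a_{g,h}$ is bounded and depends only on $A$, integration by parts around the circle gives
$$\mathbb E[a_{g,h}\cos\theta_{g,h}\mid\mathcal F]=-\mathbb E\Big[a_{g,h}\sin\theta_{g,h}\,\frac{\partial\log P}{\partial\theta_{g,h}}\ \Big|\ \mathcal F\Big].$$
Summing over $(g,h)$ turns the right side into $\mathbb E[\sum_{j\in S}\Delta_j\mid\mathcal F]$. ∎

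Finally, the true answers do correlate with the angles. The proof uses nothing about $a$ beyond $|a_{g,h}|\le1$ and its measurability, so the definition of $\kappa$ is not circular.

**Lemma 5.4.** *There is an absolute constant $\kappa\in(0,1/3]$ such that, if $m\le\kappa^2N$, then in every epoch*
$$\mathbb EY_{g,h}^2\le1\quad\text{for all }g,h,\qquad\text{and}\qquad\frac1{GB}\sum_{g,h}\mathbb E[Y_{g,h}\cos\theta_{g,h}]\ge2\kappa.$$

*Proof.* Unconditionally, the $\sigma_j$ are independent uniform signs, independent of $S$. By Jensen's inequality,
$$Y_{g,h}^2\le\frac1s\sum_p\Big(\sum_yH_{yh}\sigma_{g,p,y}\Big)^2,$$
and the right side has expectation $1$.

Split $Y=Y^{\rm in}+Y^{\rm out}$ according to whether $(g,p,y)\in S$. A cell contains at most $mB/N$ sampled individuals in expectation. The same calculation therefore gives
$$\mathbb E|Y^{\rm in}_{g,h}|\le\sqrt{m/N}\le\kappa.\tag{4}$$

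For $Y^{\rm out}$ we use an elementary fact. Let $U\sim\mathcal N(0,1)$, and let $W$ be an independent centered Gaussian with variance in $[1/2,1]$. For real $M$ and $|\rho|\le1$, conditioning on $|U|$ shows that
$$\rho\,\mathbb E\big[\operatorname{sign}(U)\,\mathbf 1\{M+\rho U+W>0\}\big]=\tfrac{|\rho|}2\Pr\big[|M+W|<|\rho U|\big].\tag{5}$$
This is always nonnegative. If $|M|\le1$, it is at least $c\rho^2$, because $|U|\ge1$ with constant probability and the density of $W$ is bounded below on $[-2,2]$.

Let $\mu^0=\mathbb E[\mu\mid\mathcal F]$. It equals $\zeta_j/\sqrt2$ on active sampled individuals and vanishes elsewhere. Let $\hat\mu^0$ be its cellwise transform by $H$.

Condition on $(\mathcal F,\theta)$, and consider $j=(g,p,y)\notin S$ and a frequency $h$. If $j$ is retired, then $\sigma_j$ is independent of $A$, so its term in $Y^{\rm out}_{g,h}$ has mean zero. If $j$ is active, then $\operatorname{Re}A_{g,p,h}=M+\rho U+W$, where
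$$U=\operatorname{Re}\zeta_j,\qquad\rho=\frac{H_{yh}\cos\theta_{g,h}}{\sqrt2},\qquad M=\operatorname{Re}\big(e^{-\mathrm i\theta_{g,h}}\hat\mu^0_{g,p,h}\big).$$
Here $W$ is a centered Gaussian independent of $U$. Its variance is at most $1$, and the variables $\omega$ alone contribute at least $1/2$ to it.

Call $(g,p,y,h)$ *good* if $(g,p,y)$ is active and outside $S$, and $|\hat\mu^0_{g,p,h}|\le1$. Goodness is $\mathcal F$-measurable. Applying (5) and averaging over $\theta$, we obtain, for every $j\notin S$,
$$\mathbb E\big[H_{yh}\,\sigma_j\,\mathbf 1\{\operatorname{Re}A_{g,p,h}>0\}\cos\theta_{g,h}\ \big|\ \mathcal F\big]\ge\frac{c_1}B\,\mathbf 1\{(g,p,y,h)\text{ is good}\},$$
where $c_1>0$ is an absolute constant.

A uniformly random quadruple can fail to be good in three ways.

- Its individual is sampled. This has probability at most $m/N$.
- Its individual is unsampled and retired. This has probability at most $1/4$, by Lemma 5.2.
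- $|\hat\mu^0_{g,p,h}|>1$. This has probability at most $m/N$, since $\mathbb E\|\hat\mu^0\|^2\le\frac12\mathbb E\sum_{j\in S}|\zeta_j|^2\le m$.

Set $\kappa=\min\{c_1/6,1/3\}$. Then the quadruple is good with probability at least $1/2$, so
$$\frac1{GB}\sum_{g,h}\mathbb E[Y^{\rm out}_{g,h}\cos\theta_{g,h}]\ge\frac{c_1}2\ge3\kappa.$$
Together with (4), this proves the lemma. ∎

*Proof of Proposition 5.1.* Set $\delta_0=\kappa^2/8$ and $c_0=(\kappa/16)^2$. We may assume $m\le\kappa^2N$, since otherwise there is nothing to prove.

Clipping to $[-1,1]$ is $1$-Lipschitz and changes a number $t$ by at most $t^2$. On the event that the oracle fails, $a_{g,h}$ differs from the clipped value of $\kappa Y_{g,h}$ by at most $2$. Lemma 5.4 and (2) therefore give, in every epoch,
$$\frac1{GB}\sum_{g,h}\mathbb E[a_{g,h}\cos\theta_{g,h}]\ \ge\ 2\kappa^2-\kappa^2-4\kappa\sqrt{c_0}-2\delta_0\ =\ \frac{\kappa^2}2.$$
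Summing Lemma 5.3 over the $s^2$ epochs, the final scores satisfy
$$\mathbb E\sum_{j\in S}Z_j\ge\frac{\kappa^2}2s^2GB=\frac{\kappa^2}2sN.\tag{6}$$

On the other hand, a score stops changing once it exceeds $4s$. So $Z_j\le4s+\max_r|\Delta_{j,r}|$, and Cauchy–Schwarz gives
$$\sum_{j\in S}Z_j\le4sm+\sqrt m\,\max_{j,r}|\xi_{j,r}|\,\Big(\sum_r\|v_r\|^2\Big)^{1/2}.$$
There are $Ns^2\le N^3$ variables $\xi_{j,r}$, each a standard complex Gaussian, so $\mathbb E\max_{j,r}|\xi_{j,r}|^2\le C\log(2N)$. By (3) and Cauchy–Schwarz again,
$$\mathbb E\sum_{j\in S}Z_j\le4sm+Cs\sqrt{mN\log(2N)}.$$
Comparing this with (6) gives $m=\Omega(N/\log(2N))$. ∎

### 5.4 Proofs of Theorem 4.2 and Corollary 4.4

Let $L=2+\lceil2\log_2(1/\varepsilon)\rceil$, and let $K$ be the largest power of two that is at most $c_0/(L\varepsilon)^2$. For $\varepsilon_0$ small enough, $K\ge1$. If $GB=K$, then $k+2\le L$ and the third condition in (1) holds.

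*Proof of Theorem 4.2.* Put
$$\Lambda=\min\{\sqrt T,\ \sqrt d,\ (\varepsilon^2dT)^{1/3}\},\qquad s=\lfloor\Lambda/(8L)\rfloor.$$
If $s=0$, it suffices to show $m=\Omega(1/\varepsilon^2)$. This is the cost of estimating the bias of a coin: for $D$ supported on $\{0,e_1\}$, we have $\nabla F(e_1)=D(e_1)\,e_1$.

Suppose $s\ge1$. Then
$$d\ge64L^2s^2,\qquad T\ge64L^2s^2,\qquad\varepsilon^2dT\ge512L^3s^3.$$
Let $B$ be the smallest power of two that is at least $\max\{1,4Ks/d\}$. Since $4s\le d$, we have $B\le K$, so $G=K/B$ is an integer. The first condition in (1) holds because
$$G+Gs\le2Ks/B\le d/2\qquad\text{and}\qquad k+s^2\le d/2.$$
The second holds because $K\le1/\varepsilon^2$, which gives
$$s^2B(k+2)\le L\max\{s^2,\ 8Ks^3/d\}\le T.$$
Proposition 5.1 now applies with $N=Ks=\Theta(\Lambda/(\varepsilon^2L^3))$. Since $\log(2N)=O(\log(T/\varepsilon))$, the theorem follows. ∎

*Proof of Corollary 4.4.* The upper bound is Theorem 2.1. For the lower bound, take $G=1$, $B=K$ and $s=\lfloor\min\{\sqrt d,\varepsilon\sqrt T\}/(8L)\rfloor$. If $s=0$, the coin bound suffices. Otherwise (1) holds.

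The only gradient coordinate that the attack reads is then $\frac12\Pr_D[\langle w,x\rangle>0]$. Rescaling the coordinates maps the points $x_j$ into $\{0,1\}^d$ and maps halfspaces to halfspaces. Proposition 5.1 therefore gives $m=\tilde\Omega(Ks)$. ∎

## 6 The oracle

### 6.1 Splitting the gradient

Fix $\lambda\in(0,1]$. The oracle spends $\tilde O(1/\lambda)$ examples on the empirical second-moment matrix $\hat\Sigma$ of the features. Let $P$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue greater than $\lambda$, and put $\psi(x)=(I-P)\phi(x)$. We call $P\nabla F$ the *head* and $(I-P)\nabla F$ the *tail*.

By Lemma 2.3, $\Sigma\preceq2\hat\Sigma+\lambda I$ with probability $1-\delta/3$. Since also $\operatorname{tr}\hat\Sigma\le1$, on this event
$$\operatorname{rank}P\le1/\lambda,\qquad\|\mathbb E\psi\psi^\top\|\le3\lambda.\tag{7}$$
We condition on a projection $P$ satisfying (7). For every $w$, it follows that
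$$\|(I-P)\nabla F(w)\|\le\sup_{\|u\|\le1}\mathbb E|\langle u,\psi\rangle|\le\sqrt{3\lambda}.\tag{8}$$
So the tail can be ignored when $\lambda$ is of order $\varepsilon^2$. For larger $\lambda$, its empirical version converges uniformly, with $\lambda d$ in place of the dimension.

**Lemma 6.1.** *Assume (7), and draw $n\ge C\lambda^{-1}\log(2/\lambda)$ fresh examples. With probability $1-\delta/3$,*
$$\sup_w\Big\|\frac1n\sum_{i=1}^n\ell'_{x_i}(\langle w,\phi(x_i)\rangle)\,\psi(x_i)-(I-P)\nabla F(w)\Big\|\le C\sqrt{\frac{\lambda d\log(2n)+\log(3/\delta)}n}.$$

*Proof.* Write $\psi_i=\psi(x_i)$, $l_i(w)=\ell'_{x_i}(\langle w,\phi(x_i)\rangle)$ and $\Gamma=\frac1n\sum_i\psi_i\psi_i^\top$. Lemma 2.3, applied to $\psi$ with failure probability $\lambda$, gives $\|\Gamma\|\le5\lambda$ except with probability $\lambda$. Since always $\|\Gamma\|\le1$, we have $\mathbb E\|\Gamma\|\le6\lambda$.

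By symmetrization, the expectation of the supremum is at most
$$\frac Cn\,\mathbb E\sup_w\Big\|\sum_i\gamma_i\,l_i(w)\,\psi_i\Big\|,$$
where the $\gamma_i$ are independent $\mathcal N(0,1)$ variables. For $t\in[-1,1]$, let $\chi_{i,t}(w)$ be $1$ if $l_i(w)>t$, and $-1$ otherwise. Then $l_i(w)=\frac12\int_{-1}^1\chi_{i,t}(w)\,dt$. By convexity, it suffices to bound the last expectation with $\chi_{i,t}$ in place of $l_i$, for each fixed $t$.

Fix $t$ and the examples. Since $\ell'_{x_i}$ is monotone, $\chi_{i,t}(w)$ is determined by the sign of one affine function of $w$. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom nj\le(2n+1)^d$ faces. So at most this many vectors $\chi\in\{\pm1\}^n$ occur.

For each of them, the function $\gamma\mapsto\|\sum_i\gamma_i\chi_i\psi_i\|$ has mean at most $\sqrt n$ and is $\sqrt{n\|\Gamma\|}$-Lipschitz. By Gaussian concentration, the expected maximum over these vectors is at most
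$$\sqrt n+\sqrt{2n\|\Gamma\|\,d\log(2n+1)}.$$
Averaging over the examples bounds the expected supremum in the lemma by $C\sqrt{(1+\lambda d\log(2n))/n}$. Changing one example changes that supremum by at most $2/n$, so McDiarmid's inequality completes the proof. ∎

### 6.2 Proof of Theorem 4.1

The oracle estimates each head within $\varepsilon/2$ using Lemma 2.2 and Theorem 2.1, run on a separate sample. By (7), this takes at most $2T/\lambda$ statistical queries in total. The rest of the oracle uses independent examples, so it can be regarded as part of the analyst that this mechanism faces. The cost of the heads, for failure probability $\delta/3$, is
$$\tilde O\left(\frac1{\varepsilon^2}+\min\left\{\frac{\sqrt{T/\lambda}}\varepsilon,\ \frac{\sqrt{\log|\mathcal X|}}{\varepsilon^2}\right\}\right).\tag{9}$$
We will always take $\lambda\ge\varepsilon^2/12$, so computing $P$ costs $\tilde O(1/\varepsilon^2)$ examples. The oracle has two options for the tail.

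**Ignoring the tail.** Take $\lambda=\varepsilon^2/12$ and estimate the tail by $0$. By (8), the error is at most $\varepsilon/2$. Then (9) gives the terms $\sqrt T$ and $\sqrt{\log|\mathcal X|}$ of the theorem.

**Averaging the tail.** Let $\lambda_*=(\varepsilon\sqrt T/d)^{2/3}$, so that
$$\frac{\sqrt{T/\lambda_*}}{\varepsilon}=\frac{\lambda_*d}{\varepsilon^2}=\frac{(\varepsilon^2dT)^{1/3}}{\varepsilon^2}.\tag{10}$$
If $\lambda_*<\varepsilon^2$, this quantity exceeds $\sqrt T/\varepsilon^2$, and the first option already achieves it.

Otherwise take $\lambda=\min\{1,\lambda_*\}$, and estimate the tail by its empirical mean on a third sample. By Lemma 6.1, $\tilde O((1+\lambda d)/\varepsilon^2)$ examples make this estimate $\varepsilon/2$-accurate at all $w$ simultaneously. Here $d\le\sqrt T/\varepsilon^2$, so the logarithms are of the permitted form.

If $\lambda=\lambda_*$, then (9) and (10) give the cube-root term. If $\lambda=1$, then $P=0$ and there is no head, while the tail costs $\tilde O(d/\varepsilon^2)\le\tilde O(\lambda_*d/\varepsilon^2)$. A union bound over the three samples completes the proof. ∎

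## 7 Gradient descent

A span analyst can move only in directions that the oracle has given it. The oracle can therefore keep it inside a subspace of dimension $O(1/\varepsilon^2)$.

*Proof of Corollary 4.3.* Compute $P$ as in Section 6.1 with $\lambda=\varepsilon^2/12$, and let $V$ be its range. With probability $1-\delta/3$, we have $\dim V\le12/\varepsilon^2$ and $\|(I-P)\nabla F(w)\|\le\varepsilon/2$ for all $w$.

On fresh examples, run the oracle of Theorem 4.1 for the generalized linear loss on $V$ with features $P\phi(x)$. Use accuracy $\varepsilon/2$ and failure probability $\delta/2$. Its answers lie in $V$, so by induction every query of a span analyst lies in $V$.

For $w\in V$ we have $\langle w,P\phi(x)\rangle=\langle w,\phi(x)\rangle$. The population gradient of the projected loss is therefore $P\nabla F(w)$, and every answer is within $\varepsilon$ of $\nabla F(w)$. The number of examples is
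$$\tilde O\left(\frac{1+(\varepsilon^2T\dim V)^{1/3}}{\varepsilon^2}\right)=\tilde O\left(\frac{T^{1/3}}{\varepsilon^2}\right).\qquad∎$$

For $T\le1/\varepsilon^2$, Theorem 4.2 with $d=\lceil1/\varepsilon^2\rceil$ shows that the exponent $1/3$ is optimal against analysts who are only known to stay in a subspace of that dimension. A better oracle for gradient descent would have to use more about its update rule. At $T=1/\varepsilon^2$, our results place its cost between $\Omega(\varepsilon^{-2})$ and $\tilde O(\varepsilon^{-8/3})$.

## References

1. I. Amir, R. Livni, N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS 2022.
2. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
3. T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
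4. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
5. V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.
6. D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS 2018.
7. E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
8. M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
9. R. Livni. Making progress based on false discoveries. arXiv preprint, April 2022.
10. X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
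11. Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.
12. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
13. J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
14. D. Yu, H. Zhang, W. Chen, T.-Y. Liu. Do not let privacy overbill utility: Gradient embedding perturbation for private learning. ICLR 2021.
15. Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. ICLR 2021.
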